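# The Components of a Monotone B-spline Decomposition: Shape, Consistency and Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone decomposition fits a regression function by the sum of an increasing and a decreasing spline, with a penalty of weight $\mu$ on the squared distance between them. We ask what the two components estimate when the number $J$ of basis functions is large enough for the penalty to do the smoothing. To first order, they equal the Jordan components of the true function plus a deterministic curve created by the noise. This curve is an explicit multiple of the quantile function of Student's $t$ distribution with two degrees of freedom. In this regime the sum is always consistent, whereas the components are consistent if and only if $n\mu^{3/2}/\log(J\sqrt\mu)\to\infty$. On pure noise, the fit uses asymptotically $\pi\log(J\sqrt\mu)/\sqrt{6\mu}$ degrees of freedom. Finally, when the spurious curve dominates and $J=O(\sqrt n)$, the associated wild bootstrap test of monotonicity rejects with probability tending to one, even for $f(x)=x$.

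## 1 Introduction

Consider the regression model
$$
y_i=f(x_i)+\varepsilon_i,\qquad x_i=(i-\tfrac12)/n,\qquad i=1,\dots,n,
$$
where $f$ is a fixed Lipschitz function on $[0,1]$ and the errors are independent $N(0,\sigma^2)$. Let $\mathbf B$ be the $n\times J$ design matrix of cubic B-splines on $J-3$ equal knot intervals. Building on an idea that they credit to Chipman et al. (2022), Wang et al. (2024) proposed the *monotone decomposition*
$$
\min_{\gamma^u,\gamma^d}\ \|\mathbf y-\mathbf B(\gamma^u+\gamma^d)\|^2+\mu\|\mathbf B(\gamma^u-\gamma^d)\|^2
\quad\text{s.t.}\quad \gamma^u_1\le\dots\le\gamma^u_J,\quad \gamma^d_1\ge\dots\ge\gamma^d_J. \tag{1}
$$
It returns an increasing component $\hat u=\mathbf B\hat\gamma^u$, a decreasing component $\hat d=\mathbf B\hat\gamma^d$, and the fit $\hat f=\hat u+\hat d$. Monotonicity is meant in the weak sense throughout.

The penalty in (1) makes the components unique, and Wang et al. use the size of $\hat d$ as evidence against an increasing $f$. Their theory concentrates on monotone fits, for which they obtain formulas and comparisons of mean squared error (MSE). It leaves open what $\hat u$ and $\hat d$ converge to. The difficulty is that $\hat u$ accumulates every upward movement of $\hat f$. Oscillations that are negligible in the sum can therefore dominate the components.

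Related estimators include the two-sided LASSO isotone of Fang and Meinshausen (2012) and the iterative isotonic regression of Guyader et al. (2015), who prove consistency of the sum. We know of no earlier limit theorem for the components of (1).

Our analysis uses the correspondence between total variation penalties and taut strings (Mammen and van de Geer, 1997; Davies and Kovac, 2001). Its main external input is the energy of a taut string in a tube of *constant* width around Brownian motion. Lifshits and Setterqvist (2015) proved that this energy grows linearly, and Lifshits and Podchishchailov (2024) found the constant. In problem (1), the width of the tube is random and is determined by the solution itself, so the main task is to identify it.

Section 2 gives the shape of the components, their consistency threshold, and the MSE and degrees of freedom of the fit. Section 3 turns to the test of monotonicity, and Section 4 discusses limitations. All proofs are in the Appendix.

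## 2 Components of the Decomposition with Cubic Splines

We identify a vector in $\mathbb R^n$ with the step function equal to its $i$th entry on $((i-1)/n,i/n]$. The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are those of $L_2(0,1)$, which does not change the solution of (1). The tuning parameters are deterministic and satisfy, as $n\to\infty$,
$$
\mu\to0,\qquad J\sqrt\mu\to\infty,\qquad J\le n/8. \tag{2}
$$
We assume (2) in all statements. Define
$$
\tau=\frac1{J\sqrt\mu},\qquad \Lambda=\log\frac1\tau,\qquad a_n^2=\frac{\pi\sigma^2}{8\sqrt6\,n\mu^{3/2}},\qquad q_\tau(t)=\frac{2t-1}{\sqrt{2\{t(1-t)+\tau\}}}.
$$
The function $q_0$ is the quantile function of the $t_2$ distribution, and $\|q_\tau\|^2\sim\Lambda$.

Adding a constant to the data adds half of it to each component. We therefore take $\int_0^1f=0$, so that a constant function is $f=0$. The *Jordan components* of $f$ are the mean-zero functions $u_0,d_0$ with $u_0'=\max(f',0)$ and $d_0'=\min(f',0)$.

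### 2.1 Pure Noise: A Motivating Example

The following heuristic explains the answer but is not used in the proofs. Let $f=0$. The optimality conditions of (1) are those of a total variation fit with local weight $p(t)=-\mu\int_0^t(\hat u-\hat d)$, and this weight satisfies $p''=-\mu|\hat f'|$. Applied to noise, a constant weight $p$ leaves total variation $\pi^2\sigma^4/(24n^2p^3)$ per unit length. Hence we expect
$$
p''=-\frac{\pi^2\sigma^4\mu}{24n^2}\,p^{-3},\qquad p(0)=p(1)=0 .
$$
This is an Ermakov–Pinney equation (Pinney, 1950), solved by a multiple of $\sqrt{t(1-t)}$. It gives $\hat u\approx-p'/(2\mu)=a_nq_0$. Proposition 1 confirms this prediction, and shows that for small $\mu$ it holds whatever the signal.

**Proposition 1.** *Suppose that $f=0$ or that $n\mu^{3/2}\to0$. For every nondegenerate compact interval $I\subset(0,1)$,*
$$
\sup_{t\in I}\Big\{\Big|\frac{\hat u(t)}{a_n}-q_0(t)\Big|+\Big|\frac{\hat d(t)}{a_n}+q_0(t)\Big|\Big\}\to0\quad\text{in probability},
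$$
*and*
$$
\mathbb E\int_I(\hat f-f)^2\sim\frac{\pi\sigma^2}{4n\sqrt{6\mu}}\int_I\frac{dt}{t(1-t)} .
$$

The spurious components are thus asymptotically non-random. In the interior they exceed the error of their sum by a factor of order $\mu^{-1/2}$.

### 2.2 General Functions

The next result needs no condition beyond (2).

**Proposition 2.** *For every Lipschitz $f$,*
$$
\mathbb E\|\hat u-u_0-a_nq_\tau\|^2+\mathbb E\|\hat d-d_0+a_nq_\tau\|^2=o(1+a_n^2\Lambda).
$$
*For $f=0$, the right side can be replaced by $o(a_n^2\Lambda)$. In particular, $\|\hat u-u_0\|\to0$ in probability if and only if*
$$
\frac{n\mu^{3/2}}{\log(J\sqrt\mu)}\to\infty,
$$
*and the same holds for $\|\hat d-d_0\|$.*

The logarithm in the threshold comes from the logarithmic divergence of the variance of the $t_2$ distribution.

### 2.3 MSE and Degrees of Freedom

Let $\mathrm{df}=\sigma^{-2}\sum_i\mathrm{Cov}(\hat f_i,y_i)$. For isotonic regression of pure noise, this quantity equals $1+1/2+\dots+1/n$ (see Meyer and Woodroofe, 2000; Amelunxen et al., 2014). Its counterpart for (1) is
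$$
D_n=\frac{\pi}{\sqrt{6\mu}}\log(J\sqrt\mu).
$$

**Proposition 3.** *For every Lipschitz $f$,*
$$
\mathbb E\|\hat f-f\|^2=(1+o(1))\frac{\sigma^2D_n}{2n}+o(\mu),\qquad \mathrm{df}=(1+o(1))D_n+o(n\mu).
$$
*The terms $o(\mu)$ and $o(n\mu)$ can be dropped if $f=0$ or $n\mu^{3/2}=O(\Lambda)$.*

No monotonicity of $f$ or $\hat f$ is required. Since $D_n=o(J)$, the sum is consistent throughout (2). For example, take $J\sim\sqrt n$ and $\mu=n^{-2/3}$. The MSE of the sum then has order $n^{-2/3}\log n$, while that of each component grows like $\log n$.

## 3 Test of Monotonicity

### 3.1 Related Work

Tests of monotonicity are often calibrated at a constant function, as in Hall and Heckman (2000) and Durot (2003). Calibration at an estimated function is more delicate. The bootstrap can be inconsistent on the boundary of a parameter space (Andrews, 2000), and also when one resamples from a monotone estimator (Sen et al., 2010). The failure below has a different source, and it also occurs for strictly increasing functions.

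### 3.2 Size of the Bootstrap Test

To test that $f$ is increasing, Algorithm 1 of Wang et al. (2024) uses $T=V(\hat\gamma^d)$, where $V$ denotes the sample variance of the entries of a vector. Up to an irrelevant constant, its bootstrap samples are
$$
y_i^*=\hat u_i+(y_i-\hat f_i)Z_i,
$$
with independent standard normal $Z_i$. Let $T^*$ be the statistic computed from $\mathbf y^*$ with the same $J$ and $\mu$. The $p$-value is the fraction of bootstrap samples with $T^*>T$.

**Proposition 4.** *Let $J=O(\sqrt n)$, and suppose that $f=0$ or $n\mu^{3/2}=o(\Lambda)$. Then*
$$
T=(1+o_P(1))\,a_n^2\Lambda,\qquad \frac{T^*}{T}\le\frac{3+\sqrt5}{8}+o_P(1).
$$
*Consequently, at any fixed level and with any number of bootstrap samples, the test rejects with probability tending to one.*

Intuitively, the bootstrap treats the spurious curve $a_nq_\tau$ as a real increasing trend. That trend suppresses the decreasing component of the resampled data, so $T^*$ is systematically smaller than $T$. For a constant function this happens however slowly $\mu$ tends to zero.

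## 4 Discussions

The discrepancy penalty selects the Jordan decomposition in the absence of noise. With noise, it adds a curve of known shape and size to one component and subtracts it from the other. An accurate fit therefore does not by itself justify interpreting the components or resampling from them.

Our results have the following limitations.

- The tuning parameters are deterministic. The failure in Proposition 4 occurs for undersmoothed fits, which cross-validation may avoid. It does not contradict the simulations of Wang et al. (2024).
- We do not treat bounded $J\sqrt\mu$, an additional roughness penalty, irregular designs or non-Gaussian errors.
- When $n\mu^{3/2}$ has a finite positive limit and $f\neq0$, Proposition 2 describes the components in $L_2$ but does not give their pointwise limit.

## References

Amelunxen, D., Lotz, M., McCoy, M. B., & Tropp, J. A. (2014). Living on the edge: Phase transitions in convex programs with random data. *Information and Inference*, 3, 224–294.

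Andrews, D. W. K. (2000). Inconsistency of the bootstrap when a parameter is on the boundary of the parameter space. *Econometrica*, 68, 399–405.

Chipman, H. A., George, E. I., McCulloch, R. E., & Shively, T. S. (2022). mBART: Multidimensional monotone BART. *Bayesian Analysis*, 17, 515–544.

Davies, P. L., & Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Annals of Statistics*, 29, 1–65.

de Boor, C. (1978). *A Practical Guide to Splines*. Springer.

Durot, C. (2003). A Kolmogorov-type test for monotonicity of regression. *Statistics & Probability Letters*, 63, 425–433.

Fang, Z., & Meinshausen, N. (2012). LASSO isotone for high-dimensional additive isotonic regression. *Journal of Computational and Graphical Statistics*, 21, 72–91.

Guyader, A., Hengartner, N., Jégou, N., & Matzner-Løber, E. (2015). Iterative isotonic regression. *ESAIM: Probability and Statistics*, 19, 1–23.

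Hall, P., & Heckman, N. E. (2000). Testing for monotonicity of a regression mean by calibrating for linear functions. *Annals of Statistics*, 28, 20–39.

Lifshits, M., & Podchishchailov, A. (2024). Asymptotic distribution of the derivative of the taut string accompanying Wiener process. arXiv:2411.04690.

Lifshits, M., & Setterqvist, E. (2015). Energy of taut strings accompanying Wiener process. *Stochastic Processes and their Applications*, 125, 401–427.

Mammen, E., & van de Geer, S. (1997). Locally adaptive regression splines. *Annals of Statistics*, 25, 387–413.

Meyer, M., & Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Annals of Statistics*, 28, 1083–1104.

Murat, F., & Tartar, L. (1997). H-convergence. In *Topics in the Mathematical Modelling of Composite Materials*. Birkhäuser.

Pinney, E. (1950). The nonlinear differential equation $y''+p(x)y+cy^{-3}=0$. *Proceedings of the American Mathematical Society*, 1, 681.

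Sen, B., Banerjee, M., & Woodroofe, M. (2010). Inconsistency of bootstrap: The Grenander estimator. *Annals of Statistics*, 38, 1953–1977.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, 8, 171–176.

Wang, L., Fan, X., Zhao, H., & Liu, J. S. (2024). Decomposition with monotone B-splines: Fitting and testing. arXiv:2401.06383.

Zarantonello, E. H. (1971). Projections on convex sets in Hilbert space and spectral theory. In *Contributions to Nonlinear Functional Analysis*. Academic Press.

# Appendix

## A Basic Lemmas

Positive constants $c,C$ do not depend on $n$. Write $\mathbf f=(f(x_i))_i$, $t_j=j/J$, $\Delta\gamma_j=\gamma_{j+1}-\gamma_j$, and
$$
\ell=\sqrt\mu,\qquad \lambda=\sqrt8\,\ell a_n,\qquad \rho(t)=\sqrt{t(1-t)+\tau}.
$$
Then $\lambda^2\Lambda=\sigma^2D_n/n$, and
$$
q_\tau=-\sqrt2\rho',\qquad |\rho'|\le\frac1{2\rho},\qquad \rho''=-\frac{1+4\tau}{4\rho^3},\qquad \|\rho'\|^2\sim\int_0^1\frac1{4\rho^2}\sim\frac\Lambda2 .
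$$
Stieltjes integrals against functions of bounded variation exclude the endpoints of the interval.

### A.1 B-splines

Let $b_j$ be the $j$th column of $\mathbf B$, viewed as a step function. We use four standard facts.

- **(B1)** $b_j\ge0$, $\sum_jb_j=1$, and $b_j(t)=0$ for $|t-t_j|>C/J$.
- **(B2)** All $2\times2$ minors of $\mathbf B$ are nonnegative. In particular, $\mathbf B\gamma$ is increasing whenever $\gamma$ is.
- **(B3)** $\gamma_j^2\le CJ\int_{|t-t_j|\le C/J}(\mathbf B\gamma)^2$.
- **(B4)** $\langle b_j,b_{j+1}\rangle\ge c/J$.

For (B1) and (B2), see de Boor (1978). That book also bounds $|\gamma_j|$ by a constant times the supremum of the spline on the support of the $j$th B-spline. Each knot interval contains at least eight equispaced design points. On such an interval, the squared supremum of a polynomial of degree at most six is thus bounded by a constant times its mean square over the design points. Applying this to the spline gives (B3), and applying it to the product of two adjacent B-splines gives (B4).

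By (B1) and (B2), $H_j=\sum_{k>j}b_k$ agrees almost everywhere with the distribution function of a probability measure $\nu_j$ on $[0,1]$, supported within $C/J$ of $t_j$. We write $\nu_j(g)=\int_{[0,1]}g\,d\nu_j$. Note that $\mathbf B\beta=\beta_1+\sum_{j<J}\Delta\beta_jH_j$.

### A.2 Projections

Put $h=\ell(\hat u-\hat d)$. Problem (1) says that $\Pi(\mathbf y):=(\hat f,h)$ is the projection of $(\mathbf y,0)$ onto the convex cone $\mathcal C$ generated by $(\pm1,0)$, $(0,\pm1)$ and $(\pm H_j,\ell H_j)$, $j<J$. Hence $\Pi$ is nonexpansive and positively homogeneous, and $\Pi(-\mathbf y)=(-\hat f,h)$. Moreover,
$$
\langle\mathbf y-\hat f,z\rangle\le\langle h,g\rangle\qquad\text{for all }(z,g)\in\mathcal C. \tag{3}
$$
Equality holds if $(z,g)$ is a combination of constants and of generators that have a positive coefficient in $(\hat f,h)$.

**Lemma 1.** *The function $w(t)=-\int_0^th$ is concave and vanishes at $0$ and $1$. For each $j$, at most one of $\Delta\hat\gamma^u_j$ and $\Delta\hat\gamma_j^d$ is nonzero. With $\hat\gamma=\hat\gamma^u+\hat\gamma^d$, we have $dh=\ell\sum_j|\Delta\hat\gamma_j|\nu_j$ on $(0,1)$. There are numbers $R_j$ such that, for all $\beta\in\mathbb R^J$,*
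$$
\langle\mathbf y-\hat f,\mathbf B\beta\rangle=\sum_jR_j\Delta\beta_j,\qquad |R_j|\le\ell\nu_j(w),\qquad R_j\Delta\hat\gamma_j=\ell\nu_j(w)|\Delta\hat\gamma_j|. \tag{4}
$$

*Proof.* Applying (3) to constants shows that $\mathbf y-\hat f$ and $h$ have mean zero. Since $h$ is increasing, the first claim follows. Set $R_j=\langle\mathbf y-\hat f,H_j\rangle$. As $\langle h,H_j\rangle=\nu_j(w)$, (3) gives $\pm R_j\le\ell\nu_j(w)$, with equality for each generator in use.

If both generators at $j$ were in use, then $\nu_j(w)=0$. But $H_j$ is nonconstant by (B3), so $\nu_j$ charges $(0,1)$. Also $h$ would be nonconstant, so $w>0$ on $(0,1)$. This is a contradiction, and the remaining claims follow. ∎

The next inequality is of a classical type (see Zarantonello, 1971).

**Lemma 2.** *Let $p_1,p_2,p$ be the projections of $v_1,v_2,v_1+v_2$ onto a closed convex cone, and let $r_i=v_i-p_i$. Then*
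$$
\|p-p_1-p_2\|^2+|\langle p,r_2\rangle|\le-\langle p_1,r_2\rangle-\langle p_2,r_1\rangle .
$$

*Proof.* Let $r=v_1+v_2-p$ and expand $\|p-p_1-p_2\|^2=\langle p-p_1-p_2,\,r_1+r_2-r\rangle$. Each residual is orthogonal to its own projection and has a nonpositive inner product with the other two projections. ∎

### A.3 Taut Strings

Let $W$ be a Brownian motion with variance $\sqrt6/\pi$ per unit time, and define
$$
\mathcal E_L(a)=\min\Big\{\int_0^LF'^2:\ |F-W|\le a,\ F(0)=0,\ F(L)=W(L)\Big\}.
$$
For standard Brownian motion, this minimum has a finite mean that is asymptotic to $\pi^2L/(24a^2)$ as $L\to\infty$. Finiteness and convergence of the mean are in Lifshits and Setterqvist (2015, Section 2.2 and Theorem 1.1). The constant is from Lifshits and Podchishchailov (2024, Theorem 1.1 and Section 7.2). With our variance,
$$
\mathbb E\,\mathcal E_L(a)/L\to1/(4a^2). \tag{5}
$$
For $z$ of bounded variation and the minimizer $F$, we have $\int z\,dW=\int zF'-\int(W-F)\,dz$. Therefore
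$$
2\int_0^Lz\,dW\le\int_0^Lz^2+2a\int_0^L|dz|+\mathcal E_L(a). \tag{6}
$$

**Lemma 3.** *For every $\delta>0$, there are $L$ and a random function $\phi$, determined by $W|_{[0,L]}$ and taking finitely many values in $C_c^\infty(0,L)$, such that each of*
$$
\mathbb E\,\mathcal E_L(1),\qquad \tfrac12\mathbb E\int\phi\,dW,\qquad \mathbb E\int\phi^2,\qquad \mathbb E\int|\phi'|
$$
*lies between $(1-\delta)L/4$ and $(1+\delta)L/4$.*

*Proof.* The set $\{F:\|F-W\|_\infty\le1\}$ is weak-star compact in $L_\infty$. Applying the minimax theorem (Sion, 1958) to $-2\int F\phi'-\int\phi^2$ gives
$$
\sup_{\phi\in C_c^\infty}\Big\{2\int\phi\,dW-\int\phi^2-2\int|\phi'|\Big\}=\min_{|F-W|\le1}\int F'^2=:\mathcal E_L^\circ\le\mathcal E_L(1).
$$
On $[0,1]$, replace a minimizer $F$ by $xF+(1-x)F_0$, where $F_0$ attains $\mathcal E_1(1)$. Do likewise on $[L-1,L]$. This shows that $\mathcal E_L(1)^{1/2}-(\mathcal E_L^\circ)^{1/2}$ has a bounded second moment, so $\mathbb E\,\mathcal E_L^\circ\sim L/4$.

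Take a $C^1$-dense sequence in $C_c^\infty(0,L)$ that starts with $0$. Let $\phi$ be the best among sufficiently many of its initial terms, and put
$$
(A_1,A_2,A_3)=\frac4L\,\mathbb E\Big(\int\phi\,dW,\ \int\phi^2,\ \int|\phi'|\Big).
$$
By monotone convergence we can arrange that $2A_1-A_2-2A_3\to1$ as $L\to\infty$. For fixed $\theta,a>0$, applying (5) and (6) to $\theta\phi$ now yields
$$
\theta+\theta(1-\theta)A_2+2\theta(1-a)A_3\le a^{-2}+o(1).
$$
Taking $\theta=1$ and letting $a\to1$ from both sides gives $A_3\to1$. Taking $a=1$ and letting $\theta\to1$ from both sides gives $A_2\to1$. Hence $A_1\to2$. ∎

## B Proof of Proposition 1

We work in *normalized units*, obtained by dividing the data by $\lambda$. The noise can then be realized so that
$$
\langle\varepsilon,z\rangle=\sqrt\ell\int_0^1z\,dW\qquad(z\in\mathbb R^n).
$$
In these units, $\ell f$ has Lipschitz constant $\omega$, equal to the original Lipschitz constant of $f$ divided by $\sqrt8a_n$. The hypothesis of Proposition 1 says that $\omega\to0$.

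**Lemma 4.** *If $\omega\to0$, then in normalized units:*

*(i) $\mathbb E\|h+\rho'\|^2=o(\Lambda)$ and $\mathbb E\|\hat f-f\|^2\sim\Lambda/2$;*

*(ii) $\mathbb E\int_I(h+\rho')^2\to0$ and $\mathbb E\int_I(\hat f-f)^2\to\int_I\{4t(1-t)\}^{-1}dt$ for each compact interval $I\subset(0,1)$.*

*Proof.* We test (4) first against the solution and then against a function assembled from copies of $\phi$. This follows the oscillating test function method of homogenization (Murat and Tartar, 1997). We use the weight $\chi=1$ for (i) and $\chi=\rho$ for (ii). Write $\langle g_1,g_2\rangle_\chi=\int\chi g_1g_2$ and $K=\int\chi/(4\rho^2)$. In the two cases, $K\sim\Lambda/2$ and $K\to\pi/4$ respectively.

In both cases $\chi$ is concave, $\chi(0)=o(K)$, and $|\chi'|\le\chi/(2\rho^2)$. Since $\rho^2\ge\tau=1/(J\ell)$, both $\chi$ and $\rho$ change by a factor $1+O(\ell)$ over distances $O(1/J)$.

Set $\gamma_j^0=f(t_j)$, $\gamma=\hat\gamma-\gamma^0$, $e=\mathbf B\gamma$ and $r=\mathbf f-\mathbf B\gamma^0$. Then
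$$
\mathbf y-\hat f=\varepsilon+r-e,\qquad |\Delta\gamma^0_j|\le\omega\tau,\qquad \|r\|_\infty+\|\hat f-f-e\|_\infty\le C\omega\tau .
$$
Let $X^2=\|e\|_\chi^2+\|h\|_\chi^2+K$, which has a finite mean. We write $o(X^2)$ for a quantity bounded by $X^2$ times a deterministic null sequence. Fix a small $\delta$, and take $L,\phi$ from Lemma 3. Constants and null sequences may depend on $\delta$, except for constants denoted $C_0$, which are absolute.

**Step 1: preliminary bounds.** We have
$$
\frac1J\sum_j\chi(t_j)\gamma_j^2\le CX^2,\qquad \int\chi\,\frac{(w+\rho)^2}{\rho^4}\le C_0X^2. \tag{7}
$$
The first bound follows from (B3). The second follows from Hardy's inequality
$$
\int_0^{1/2}w^2(t+\tau)^{\alpha-2}\,dt\le\frac4{(1-\alpha)^2}\int_0^{1/2}w'^2(t+\tau)^\alpha\,dt,\qquad\alpha\in\{0,\tfrac12\},
$$
and its mirror image.

Some $t\in(0,\tau)$ satisfies $|h(t)|\le CX/\sqrt{\tau\chi(0)}$. By Lemma 1, (7) and the Cauchy–Schwarz inequality,
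$$
0\le h(t)-h(0+)\le\ell\sum_{j\le2J\tau}|\Delta\hat\gamma_j|\le\frac{C\ell J\sqrt\tau X}{\sqrt{\chi(0)}}+2\omega\tau\le\frac{CX}{\sqrt{\tau\chi(0)}} .
$$
The other endpoint is symmetric. Consequently,
$$
\chi(0)\sqrt\tau\,\{|h(0+)|+|h(1-)|\}=o(X^2),\qquad \int\chi(w+\rho)\,dh\le CX^2. \tag{8}
$$
For the second bound, integrate by parts and use the first bound, (7), and $|(\chi(w+\rho))'|\le\chi(w+\rho)/\rho^2+\chi|h|$.

We also use the fact that a nonnegative concave function $g$ on $[0,1]$ satisfies
$$
g(s)\le\Big(1+\frac{|s-t|}{\min(t,1-t)}\Big)g(t). \tag{9}
$$

**Step 2: cells.** Partition $[0,1]$ into $\lceil(L\ell)^{-1}\int\rho^{-2}\rceil$ intervals $I_k=[s_k,s_{k+1}]$ of equal mass under $\rho^{-2}dt$. Define $\rho_k$ by $|I_k|=L\ell\rho_k^2$. On $I_k$, we have $\rho=(1+O(\ell))\rho_k$ and $\chi=(1+O(\ell))\chi(s_k)$. In particular, $\sum_k\ell\chi(s_k)L/4\sim K$.

The processes
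$$
W_k(x)=\frac{W(s_k+\ell\rho_k^2x)-W(s_k)}{\sqrt\ell\,\rho_k},\qquad 0\le x\le L,
$$
are independent copies of $W|_{[0,L]}$. Apply (6) with $a=1$ to $W_k$ and $\rho_kz(s_k+\ell\rho_k^2x)/\chi(s_k)$, multiply by $\ell\chi(s_k)$, and sum over $k$. Simultaneously for all $z\in\mathbb R^n$, this gives
$$
2\langle\varepsilon,z\rangle\le(1+C\ell)\Big\{\int\frac{z^2}\chi+2\ell\int\rho\,|dz|\Big\}+\Xi,\qquad \mathbb E\,\Xi\le(1+\delta+o(1))K, \tag{10}
$$
where $\Xi$ does not depend on $z$.

**Step 3: testing against the solution.** Take $\beta_j=\chi(t_j)\gamma_j$ and $z=\mathbf B\beta$. By (B1) and (7), $\|z/\chi-e\|_\chi\le C\ell X$. Also $\Delta\beta_j=\chi(t_j)\Delta\hat\gamma_j+\vartheta_j$, where
$$
\vartheta_j=\gamma_{j+1}\{\chi(t_{j+1})-\chi(t_j)\}-\chi(t_j)\Delta\gamma_j^0,\qquad |\vartheta_j|\le\frac{C\chi(t_j)}{J\rho(t_j)^2}\Big(|\gamma_{j+1}|+\frac\omega\ell\Big).
$$
By (9), $\nu_j(w+\rho)\le C(w+\rho)(t)$ whenever $|t-t_j|\le1/(2J)$ and $1\le j<J$. The Cauchy–Schwarz inequality and (7) therefore give
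$$
\ell\sum_j\nu_j(w+\rho)|\vartheta_j|\le C(\ell+\omega)X^2=o(X^2).
$$
Using Lemma 1 and (8), we obtain
$$
\langle\varepsilon,z\rangle\ge\|e\|_\chi^2+\int\chi w\,dh-o(X^2),\qquad \ell\int\rho\,|dz|\le\int\chi\rho\,dh+o(X^2).
$$
Put $v=w-\rho$. Substitution in (10) yields
$$
\mathbb E\Big[\|e\|_\chi^2+2\int\chi v\,dh\Big]\le(1+\delta)K+o(\mathbb EX^2). \tag{11}
$$

**Step 4: testing against copies of $\phi$.** Call a cell *good* if it lies in $[\Lambda\tau,1-\Lambda\tau]$. Good cells satisfy $J|I_k|\ge c\Lambda$. The other cells contribute $O(\log\Lambda)$ to $K$ when $\chi=1$, and $O(\sqrt{\Lambda\tau})$ when $\chi=\rho$. Both contributions are $o(K)$. Sums over $k$ in this step run over good cells.

Let $\phi_k$ be the copy of $\phi$ determined by $W_k$. On each good cell define
$$
\varphi(s_k+\ell\rho_k^2x)=\phi_k(x)/\rho_k,\qquad \psi=\chi(s_k)\varphi,
$$
and set both functions to zero elsewhere. Now take $\beta_j=\psi(t_j)$ and $z=\mathbf B\beta$.

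Recall that $\phi$ has finitely many values, each smooth and compactly supported. For large $n$, all $b_j$ with $\beta_j\ne0$ and all $\nu_j$ with $\Delta\beta_j\ne0$ arising from a cell are therefore supported in that cell. There, $z-\psi$ takes a bounded number of possible values, each satisfying $|z-\psi|\le C\chi(s_k)/(\rho_k\Lambda)$. Summing over these values to bound the stochastic integral, we get
$$
\|z/\chi-\varphi\|_\chi^2=o(K),\qquad \mathbb E\Big|\sqrt\ell\int(z-\psi)\,dW\Big|\le\frac C\Lambda\sum_k\ell\chi(s_k)=o(K).
$$
Lemma 3 gives $\mathbb E\langle\varepsilon,z\rangle\ge2(1-\delta)K-o(K)$ and $|\mathbb E\|\varphi\|_\chi^2-K|\le(\delta+o(1))K$.

Let $V_k=\int|\phi_k'|$. These variables are independent and bounded. By (9), $w=(1+O(\ell))w(s_k)$ on a good cell. Hence (4) gives
$$
\langle\varepsilon+r-e,z\rangle\le(1+C\ell)\sum_k\frac{\ell\chi(s_k)}{\rho_k}V_k\,w(s_k). \tag{12}
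$$
We next replace $V_k$ by its mean. Write $w(s_k)=\langle h,\iota_k\rangle$, where $\iota_k=-1_{[0,s_k]}$ if $s_k\le1/2$ and $\iota_k=1_{[s_k,1]}$ otherwise. Then $\int\iota_k^2/\chi\le C\rho_k^2/\chi(s_k)$. The replacement error is $\langle h,U\rangle$, where $U=\sum_k\ell\chi(s_k)\rho_k^{-1}(V_k-\mathbb EV_k)\iota_k$. By independence,
$$
\mathbb E\int U^2/\chi\le C\sum_k\ell^2\chi(s_k)\le C\ell K .
$$
Thus $\mathbb E|\langle h,U\rangle|=o(\mathbb EX^2)$. Taking expectations in (12) now gives
$$
2(1-\delta)K-\mathbb E\langle e,\varphi\rangle_\chi\le(1+\delta)\,\mathbb E\int\frac{\chi w}{4\rho^3}+o(\mathbb EX^2).
$$
By (7), $\int\chi(w+\rho)\rho^{-3}\le C_0X^2$. Using $w=v+\rho$ and the formula for $\rho''$, we conclude that
$$
K-\mathbb E\langle e,\varphi\rangle_\chi+\mathbb E\int\chi v\rho''\le(C_0\delta+o(1))\,\mathbb EX^2. \tag{13}
$$

**Step 5: conclusion.** Add twice (13) to (11). Since $h+\rho'=-v'$,
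$$
\mathbb E\|e-\varphi\|_\chi^2-2\,\mathbb E\int\chi v\,dv'\le(C_0\delta+o(1))\,\mathbb EX^2.
$$
Two integrations by parts give
$$
-\int\chi v\,dv'=\int\chi v'^2-\frac12\int\chi''v^2+\Big[\frac12\chi'v^2-\chi vv'\Big]_{0+}^{1-}.
$$
The middle term is nonnegative because $\chi$ is concave. At both endpoints $v=-\sqrt\tau$, so the boundary term is $o(X^2)$ by (8) and $\chi(0)=o(K)$.

Thus $Y=\mathbb E\|e-\varphi\|_\chi^2+\mathbb E\|h+\rho'\|_\chi^2$ satisfies $Y\le(C_0\delta+o(1))\mathbb EX^2$. On the other hand, $\mathbb EX^2\le2Y+C_0K$. For small $\delta$, it follows that
$$
Y\le(C_0\delta+o(1))K.
$$
By Lemma 3, $\mathbb E\int\varphi^2$ is within a factor $1\pm(\delta+o(1))$ of $\int1/(4\rho^2)$, whether the integrals are taken over $[0,1]$ or over $I$. Letting $\delta\to0$ proves (i) and (ii). ∎

To finish the proof of Proposition 1, note that the ratios $\hat u/a_n$ and $-\hat d/a_n$ of the original problem equal $\sqrt2(h\pm\ell\hat f)$ in normalized units. We have $\ell\|f\|_\infty\le\omega\to0$. By Lemma 4(ii), both ratios converge in probability to $q_0$ in $L_2$ of every compact subinterval. They are monotone and $q_0$ is continuous, so the convergence is locally uniform. The MSE statement is Lemma 4(ii) multiplied by $\lambda^2$. ∎

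## C Proofs of Propositions 2 and 3

We return to the original units. Write
$$
p_1=\Pi(\mathbf f)=(f_\mu,\ell g_\mu),\qquad p_2=\Pi(\varepsilon)=(f_\varepsilon,h_\varepsilon),\qquad p=\Pi(\mathbf y).
$$
Symmetry of the noise gives $\mathbb Ef_\varepsilon=0$. By Lemma 4(i),
$$
\mathbb E\|f_\varepsilon\|^2\sim\lambda^2\Lambda/2,\qquad \mathbb E\|h_\varepsilon+\lambda\rho'\|^2=o(\lambda^2\Lambda),\qquad \mathbb E\langle\varepsilon,f_\varepsilon\rangle=\mathbb E\|p_2\|^2\sim\lambda^2\Lambda. \tag{14}
$$
The components are $(\hat f\pm h/\ell)/2$, and $-\lambda\rho'/(2\ell)=a_nq_\tau$. Thus (14) proves both propositions when $f=0$.

**The noiseless fit.** Put $g_0=u_0-d_0$. Comparison with the feasible coefficients $u_0(t_j),d_0(t_j)$ gives
$$
\ell^{-2}\|\mathbf f-f_\mu\|^2+\|g_\mu\|^2\le C\tau^2+\|g_0\|^2+o(1). \tag{15}
$$
In particular, $f_\mu\to f$ in $L_2$. If $g$ is a weak limit point of $g_\mu$, then $g\pm f$ are increasing. Hence $dg\ge|f'|\,dt$, so $g-g_0$ is increasing. Chebyshev's integral inequality gives $\langle g-g_0,g_0\rangle\ge0$, as in the proof of Proposition 3 of Wang et al. (2024). Therefore $\liminf\langle g_\mu,g_0\rangle\ge\|g_0\|^2$. Together with (15), this yields
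$$
\|f_\mu-f\|=o(\ell),\qquad \|g_\mu-g_0\|\to0. \tag{16}
$$

**Adding signal and noise.** Apply Lemma 2 to $(\mathbf f,0)$ and $(\varepsilon,0)$. Since $\varepsilon$ and $f_\varepsilon$ have expectation zero,
$$
\mathbb E\|p-p_1-p_2\|^2+\mathbb E|\langle p,r_2\rangle|\le2\ell\langle g_\mu,\mathbb Eh_\varepsilon\rangle=2\,\mathbb E\langle p_1,p_2\rangle .
$$
The function $g_0$ is bounded and $\int|\rho'|\le C$. By (14) and (16), the right side is therefore $o(\ell\lambda\sqrt\Lambda)=o(\mu+\lambda^2\Lambda)$. It follows that
$$
\mathbb E\|\hat f-f-f_\varepsilon\|^2+\mathbb E\|h-\ell g_0+\lambda\rho'\|^2=o(\mu+\lambda^2\Lambda).
$$
This gives the MSE formula in Proposition 3. Since $\lambda^2=8\mu a_n^2$, it also gives the expansion in Proposition 2. The consistency criterion follows from $\|a_nq_\tau\|^2\sim a_n^2\Lambda$.

Finally, $(\varepsilon,0)=p_2+r_2$, so
$$
\frac{\sigma^2}n\mathrm{df}=\mathbb E\langle p_2+r_2,p\rangle=\mathbb E\big[\|p_2\|^2+\langle p_2,p_1\rangle+\langle p_2,p-p_1-p_2\rangle+\langle r_2,p\rangle\big].
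$$
By the bounds above, this equals $\lambda^2\Lambda+o(\mu+\lambda^2\Lambda)$. ∎

## D Proof of Proposition 4

### D.1 Regularity of the Coefficients

Let $\mathbf G=(\langle b_j,b_k\rangle)_{jk}$, $\mathbf M=\operatorname{diag}(\int b_j)$ and $\mathcal D(\gamma)=J^{-1}\sum_j(\Delta\gamma_j)^2$. By (B1), (B3) and (B4), the diagonal entries of $\mathbf M$ have order $1/J$, and
$$
c\mathbf M\preceq\mathbf G\preceq\mathbf M,\qquad \gamma^T(\mathbf M-\mathbf G)\gamma=\frac12\sum_{j,k}G_{jk}(\gamma_j-\gamma_k)^2\asymp\mathcal D(\gamma). \tag{17}
$$

**Lemma 5.** *In normalized units, let $\mathbf y=\mathbf B\gamma^0+r+\varepsilon$ with arbitrary deterministic $\gamma^0$ and $r$. Then*
$$
\mathbb E\mathcal D(\hat\gamma)\le C\{\mathcal D(\gamma^0)+\|r\|^2+\mathbb E\|h\|+1\}.
$$

*Proof.* The matrix $\mathbf S=\mathbf M^{-1}\mathbf G$ is stochastic and banded. By (B2), the densities $b_j/\int b_j$ increase in likelihood ratio order, so $\mathbf S$ preserves monotone sequences. By (17), $\mathbf S$ is self-adjoint for the inner product defined by $\mathbf M$, with spectrum in $[c,1]$. Hence $\|\mathbf B\mathbf S\gamma\|\le\|\mathbf B\gamma\|$ and $\|\mathbf B(\mathbf I-\mathbf S)\gamma\|^2\le C\mathcal D(\gamma)$. Also, $\mathbf G(\mathbf I-\mathbf S)$ is symmetric, and its quadratic form is comparable to $\mathcal D$.

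Applying (3) to the feasible pair $(\mathbf S\hat\gamma^u,\mathbf S\hat\gamma^d)$ gives
$$
\langle\mathbf y-\hat f,\mathbf B\mathbf S\hat\gamma\rangle\le\|h\|^2=\langle\mathbf y-\hat f,\hat f\rangle .
$$
Rearranging, we obtain
$$
c\mathcal D(\hat\gamma)\le C\sqrt{\mathcal D(\hat\gamma)}\Big\{\sqrt{\mathcal D(\gamma^0)}+\|r\|\Big\}+\sum_j\xi_j\Delta\hat\gamma_j, \tag{18}
$$
where $\xi_j=\langle\varepsilon,\mathbf B(\mathbf I-\mathbf S)\mathbf 1_{>j}\rangle$ and $\mathbf 1_{>j}$ is the indicator vector of the indices exceeding $j$. The vector $(\mathbf I-\mathbf S)\mathbf 1_{>j}$ has boundedly many nonzero entries, all in $[-1,1]$. So $\xi_j$ is centered Gaussian with variance at most $C\ell/J=C\ell^2\tau$.

Define
$$
\kappa(t)=\sqrt\tau\,\big\{(1+\min(t,1-t)/\tau)^{1/3}-1\big\},\qquad Q=J\sum_j(|\xi_j|-\ell\nu_j(\kappa))_+^2 .
$$
The function $\kappa$ vanishes at both endpoints, and $\|\kappa'\|\le1$. By Lemma 1,
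$$
\sum_j\xi_j\Delta\hat\gamma_j\le\int\kappa\,dh+\sqrt{Q\mathcal D(\hat\gamma)}\le\|h\|+\sqrt{Q\mathcal D(\hat\gamma)} .
$$
For large $n$, we have $\nu_j(\kappa)\ge\sqrt\tau\{(\ell\min(j,J-j))^{1/3}-2\}_+$. The Gaussian tail bound then gives
$$
\mathbb EQ\le C\ell\sum_{j\ge1}\exp\{-c(\ell j)^{2/3}\}\le C.
$$
Substituting in (18) and using Young's inequality proves the lemma. ∎

### D.2 Replacing the Bootstrap Noise

In this subsection we use the original units. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Let $\mathbf P$ be the orthogonal projection onto the column space of $\mathbf B$. The solution of (1) depends on the data only through $\mathbf P\mathbf y$, and $P_{ii}\le CJ/n$ by (B1) and (B3).

Given $\mathbf y$, the projected bootstrap noise is Gaussian with covariance $\boldsymbol\Sigma=\mathbf P\operatorname{diag}\{(y_i-\hat f_i)^2\}\mathbf P$. First,
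$$
\mathbb E\|\mathbf P\operatorname{diag}(\varepsilon_i^2-\sigma^2)\mathbf P\|_F^2=2\sigma^4\sum_iP_{ii}^2=O(J^2/n)=O(1).
$$
Next, put $v_i=(y_i-\hat f_i)^2-\varepsilon_i^2$. Proposition 3 gives $|\hat f-\mathbf f|^2=O_P(D_n)$, so $|v|^2=O_P(D_n(D_n+\log n))$. Since $D_n=o(J)$ and $J=O(\sqrt n)$,
$$
\|\mathbf P\operatorname{diag}(v)\mathbf P\|_F^2\le\sum_iP_{ii}v_i^2=o_P(D_n).
$$
As $D_n\to\infty$, we conclude that
$$
\|\boldsymbol\Sigma^{1/2}-\sigma\mathbf P\|_F^2\le\sigma^{-2}\|\boldsymbol\Sigma-\sigma^2\mathbf P\|_F^2=o_P(D_n).
$$
We can therefore couple the projected bootstrap noise with $\mathbf P\tilde\varepsilon$, where $\tilde\varepsilon$ is a copy of $\varepsilon$ independent of $\mathbf y$, so that their $L_2$ distance is $o_P(\lambda\sqrt\Lambda)$.

The map $\Pi$ is nonexpansive, and $\sqrt{V(\gamma)}$ is a seminorm bounded by $C\|\mathbf B\gamma\|$. The replacement thus changes $\sqrt{T^*}$ by $o_P(a_n\sqrt\Lambda)$, and it suffices to treat $\mathbf y^*=\hat u+\tilde\varepsilon$.

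### D.3 Comparing the Statistics

From now on we use normalized units, in which $a_n^2\Lambda$ becomes $\Lambda/(8\ell^2)$. Proposition 2 gives
$$
\mathbb E\|2\ell\hat u+\rho'\|^2+\mathbb E\|2\ell\hat d-\rho'\|^2=o(\Lambda). \tag{19}
$$
Our hypothesis implies $\omega^2=o(\Lambda)$. Lemma 5 with $\gamma^0_j=f(t_j)$ therefore gives $\mathbb E\mathcal D(\hat\gamma)=o(\Lambda)$. By Lemma 1, the same bound holds for $\hat\gamma^u$ and $\hat\gamma^d$.

For any $\gamma$, (B1) shows that the step function equal to $\gamma_j$ on $(t_{j-1},t_j]$ is within $C\sqrt{\mathcal D(\gamma)}$ of $\mathbf B\gamma$ in $L_2$. Since $\rho'$ has mean zero, (19) yields
$$
2\ell\sqrt T=(1+o_P(1))\sqrt{\Lambda/2}. \tag{20}
$$
This is the first assertion.

Write $\Pi(\mathbf y^*)=(f^*,h^*)$, with coefficients $\gamma^*=\gamma^{u*}+\gamma^{d*}$, and write $\Pi(\tilde\varepsilon)=(\tilde f,\tilde h)$. Apply Lemma 2 to $(\hat u,\ell\hat u)\in\mathcal C$ and $(\tilde\varepsilon,0)$. Because $(-\hat u,\ell\hat u)$ also lies in $\mathcal C$, (3) bounds the right side of that lemma by $2\ell\langle\hat u,\tilde h\rangle$. The sum of the two inputs is at distance $\ell\|\hat u\|$ from $(\mathbf y^*,0)$. Hence
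$$
\|(f^*,h^*)-(\hat u,\ell\hat u)-(\tilde f,\tilde h)\|\le\ell\|\hat u\|+\big(2\ell\|\hat u\|\|\tilde h\|\big)^{1/2}.
$$
By (19) and Lemma 4(i), $\mathbb E\|f^*-\hat u\|^2+\mathbb E\|h^*\|^2=O(\Lambda)$. Applying Lemma 5 conditionally on $\mathbf y$, with $\gamma^0=\hat\gamma^u$ and $r=0$, gives $\mathbb E\mathcal D(\gamma^*)=o(\Lambda)$.

We now remove the increasing trend from $\gamma^*$. Let $\eta$ be the isotonic regression of $\gamma^*$ with weights $\mathbf M$, and set
$$
\beta=\gamma^*-\eta,\qquad z=\mathbf B\beta,\qquad g=\ell\mathbf B(\gamma^{u*}-\eta-\gamma^{d*}).
$$
Wherever $\eta_j<\eta_{j+1}$, isotonic regression satisfies $\gamma_j^*\le\eta_j$ and $\gamma^*_{j+1}\ge\eta_{j+1}$. Thus $0\le\Delta\eta_j\le\Delta\gamma_j^{u*}$. It follows that $\mathcal D(\eta)$ and $\mathcal D(\beta)$ are at most $\mathcal D(\gamma^*)$. It also follows that $(z,g)$ lies in $\mathcal C$ and gives equality in (3) for the data $\mathbf y^*$.

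Since $\hat\gamma^u$ is increasing, the projection property of $\eta$ and (17) give
$$
\|z\|\le C\|f^*-\hat u\|=O_P(\sqrt\Lambda),\qquad (\eta-\hat\gamma^u)^T\mathbf M\beta\ge0 .
$$
By (17), replacing $\mathbf M$ with $\mathbf G$ in the last expression changes it by at most $C\{\mathcal D(\eta-\hat\gamma^u)\mathcal D(\beta)\}^{1/2}=o_P(\Lambda)$. Therefore
$$
\langle f^*-\hat u,z\rangle\ge\|z\|^2-o_P(\Lambda).
$$
Subtract inequality (3) for $\tilde\varepsilon$ from the equality in (3) for $\mathbf y^*$. This gives
$$
\langle h^*-\tilde h,g\rangle\le\langle\tilde f,z\rangle-\langle f^*-\hat u,z\rangle\le\tfrac14\|\tilde f\|^2+o_P(\Lambda). \tag{21}
$$

The Gaussian Poincaré inequality gives $\operatorname{Var}\|\tilde f\|\le C\ell$, so $\|\tilde f\|^2=\Lambda/2+o_P(\Lambda)$ by Lemma 4(i). Moreover, $h^*=g+\ell(f^*-z)$. By (19) and Lemma 4(i),
$$
\|h^*-\tilde h-g-\rho'/2\|=o_P(\sqrt\Lambda).
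$$
For $s=\|g\|/\sqrt{\Lambda/2}$, inequality (21) now implies
$$
s^2-\big(\tfrac12+o_P(1)\big)s\le\tfrac14+o_P(1),\qquad\text{so}\qquad s\le\frac{1+\sqrt5}4+o_P(1).
$$

Finally, $2\ell\mathbf B\gamma^{d*}=\ell z-g$ and $\mathcal D(\gamma^{d*})=o_P(\Lambda)$. The step function comparison used for (20) gives $2\ell\sqrt{T^*}\le\|g\|+o_P(\sqrt\Lambda)$. Together with (20), this proves
$$
T^*/T\le(3+\sqrt5)/8+o_P(1).
$$
Since $(3+\sqrt5)/8<1$, the expected $p$-value, which equals $\mathbb P(T^*>T)$, tends to zero. Markov's inequality completes the proof. ∎
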